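# Matching the Bayes-Optimal Policy in Multi-Fidelity Bayesian Optimization Without Knowing the Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fused Gaussian process model, each fidelity is an unknown link function times the previous fidelity, plus an independent residual. Existing analyses bound the regret of particular acquisition rules and leave open how much is lost by not knowing the links. We compare directly with the Bayes-optimal policy that is told the links. For arbitrary kernels and every parameter value, one policy matches that oracle's expected simple regret up to an additive term $\sigma_H/\sqrt{n_H}$. With two fidelities, its budget is larger only by a factor polynomial in the link dimension and in logarithms. The result extends to chains of any depth and, with polylogarithmic overhead, to any fixed number of analytic hyperparameters, including lengthscales and smoothness. A parametric additive term is unavoidable, and so is exponential dependence on depth. The proof shows that, from one sample path, one can fit a Gaussian model that predicts the outcome of every subsequent adaptive experiment, even when the parameters cannot be identified.

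## 1 Introduction

Engineering design often combines a few expensive experiments with many cheap approximations. Multi-fidelity Bayesian optimization (MFBO) places a joint prior on these sources and chooses both where and at which fidelity to evaluate. The standard prior is autoregressive [1, 2]. Its usefulness depends on the link between fidelities, which must usually be learned from the very function being optimized.

Lu, Aguilar Escamilla, Wang and Lin [3] study this problem for $f_H(x)=\rho(x)f_L(x)+f_\delta(x)$ with an unknown linear link $\rho$. They propose FGP-UCB and state a simple regret bound in terms of information gain. Their analysis leaves concentration under adaptive, refitted designs open, assumes that the link information is stable, and does not cover longer chains.

Behind these issues is a question that no information-gain bound answers: *can a policy that must learn the links do as well as the best policy that knows them?* The optimal regret with known links has no formula for general kernels, and the policy attaining it may depend delicately on the links.

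We show that the answer is yes. Let $S_\theta^*(n_L,n_H)$ be the smallest expected simple regret achievable with $n_L\ge n_H$ evaluations of the two fidelities when the link parameter $\theta\in\mathbb R^d$ is known. Suppose that the link and the signal-to-noise ratio of one evaluation are bounded. We construct one policy that uses $\Gamma n_L$ and $\Gamma n_H$ evaluations and satisfies
$$
S_\theta\le S^*_\theta(n_L,n_H)+\frac{\sigma_H}{\sqrt{n_H}}\quad\text{for every }\theta,
\qquad \Gamma=\operatorname{poly}\big(d,\log(n_L|\mathcal X|)\big).
$$
Every regret bound for known links therefore transfers to unknown links.

There are three obstacles. One sample path need not identify the parameter. Parameters that fit the data equally well may disagree about future evaluations. Finally, an adaptive policy might amplify model errors that are invisible to fixed designs. We address them with a cutting-plane search over covariances, a bound on how often plausible parameters can disagree, and a martingale inequality that is uniform over designs.

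Section 2 surveys earlier work. Section 3 presents the method and its guarantees, Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Literature Survey

### 2.1 Multi-Fidelity Bayesian Optimization

Most guarantees take the relation between fidelities as given. Kandasamy et al. [4] assume known discrepancy bounds, Song et al. [5] a known joint Gaussian model, and Lin et al. [6] a link equal to one. Mikkola et al. [7] allow unreliable sources and compare with a single-fidelity method. The closest work is [3], whose model we adopt.

### 2.2 Unknown Priors

Berkenkamp et al. [8] and Ziomek et al. [9] handle unknown hyperparameters with regret bounds based on information gain. Wang [10] analyzes GP-UCB when the variance and lengthscale of a Matérn prior are estimated. Meta-learning results [11, 12] learn the prior from many independent tasks. To our knowledge, no earlier result competes with the Bayes-optimal policy, for arbitrary kernels, from a single sample path.

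Theorem 3.4 is related to the merging of opinions [13] and to asymptotically efficient kriging under a misspecified covariance [14]. Those results are asymptotic and concern a fixed pair of laws. Ours holds at finite budgets and uniformly over parameters and future policies.

### 2.3 Analytical Tools

We use Burkholder's inequality [15] with the standard decoupling argument [16], Maurey's sampling argument, and the minimax duality of optimal design. Lemma C.1 is the elliptical potential argument [17], in the form used for eluder dimension [18]. The search is the center-of-gravity method, based on Grünbaum's theorem [19]. Appendix C also uses Carleman's regularized determinant.

## 3 Methodology

### 3.1 MFBO Problem Statement

The domain $\mathcal X$ is finite, and the fidelities are $f_0,\dots,f_M$ with $M\ge1$. The objective is $f_M$. A *site* is a pair $q=(x,m)$, the set of sites is $\mathcal Q$, and $K=|\mathcal Q|$. Evaluating $(x,m)$ returns $f_m(x)$ plus independent $N(0,\sigma_m^2)$ noise, where $\sigma_m>0$ is known.

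A policy chooses sites adaptively and then recommends $x_{\rm out}$. It *obeys the caps* $\mathbf n=(n_0,\dots,n_M)$ if it evaluates level $m$ at most $n_m\ge1$ times. Put $n=\sum_m n_m$. The fidelities are jointly Gaussian with mean zero and covariance $c_\theta$, where $\theta$ is an unknown element of a known set $\Theta$. Define
$$
S_\theta(\pi)=\mathbb E_\theta\Big[\max_x f_M(x)-f_M(x_{\rm out})\Big],
\qquad S^*_\theta(\mathbf n)=\min_{\pi\text{ obeying }\mathbf n}S_\theta(\pi).
$$
The minimizer, which we call the oracle, may depend on $\theta$.

With costs $\lambda_0\le\dots\le\lambda_M$ and budget $\Lambda\ge\lambda_M$, take $n_m=\lfloor\Lambda/\lambda_m\rfloor$. Every policy within budget obeys these caps, and a policy obeying $\Gamma\mathbf n$ costs at most $(M+1)\Gamma\Lambda$.

### 3.2 Fused Gaussian Process Surrogates

Assume $\operatorname{Var}_\theta f_m(x)\le R\sigma_m^2$ for a known integer $R\ge1$. We treat two settings.

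1. *Fused chain.* Here $f_0=g_0$ and
$$f_m(x)=\rho_m(x)f_{m-1}(x)+g_m(x),\qquad \rho_m(x)=\theta_m^T\varphi_m(x).$$
The $g_m$ are independent centered Gaussian processes with arbitrary known kernels. The features $\varphi_m(x)\in\mathbb R^d$ are known. We assume $|\rho_m(x)|\sigma_{m-1}/\sigma_m\le B$ for some $B\ge1$, and $n_0\ge\dots\ge n_M$. The model of [3] has $M=1$ and $\varphi_1(x)=x$.

2. *Polynomial family.* Here $\Theta\subset\mathbb R^p$, and each entry of $c_\theta$ is a known polynomial in $\theta$ of degree at most $r$, where $p,r\ge1$. No autoregressive structure is required.

A fused chain is a polynomial family with $p=dM$ and $r=2M$. In both settings, $\mathcal V=\operatorname{span}\{c_\theta\}$ has dimension at most $D=\binom{p+r}{p}$. The overhead is described by
$$
\Gamma(u)=\begin{cases}R\,(2dB)^{CM}u^C&\text{for a fused chain},\\ R\,(DMu)^{Cp}&\text{for a polynomial family}.\end{cases}\tag{1}
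$$
Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences.

**Normalization.** By adding noise, we can raise the noise variance of an evaluation to $R\sigma_m^2$. The average of $R$ such evaluations has the law of one original evaluation. We may therefore replace $\mathbf n$ by $R\mathbf n$ and divide level $m$ by $\sqrt R\sigma_m$. The lemmas, the algorithm and all proofs use these units. Noise variances are then one, prior variances are at most one, and $|\rho_m|\le B$. Theorems and corollaries are stated in the original units.

### 3.3 Uncertainty Quantification for Adaptive Designs

An *$\mathbf n$-block* is a list of sites, with repetitions allowed, that obeys $\mathbf n$. For a covariance $c$, a list $X$ and $u\in\mathbb R^{\mathcal Q}$, write
$$
c[X]=c(X,X)+I,\qquad \|u\|_X^2=u(X)^Tc[X]^{-1}u(X).
$$
The first lemma lets the design that defines this norm be chosen after the noise is seen. A union bound over designs would cost a power of $n$.

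**Lemma 3.1 (Design-Uniform Martingale Bound).** *Let $c$ have diagonal at most one. Let $z_1,\dots,z_N$ be independent standard normals, and let $d_j\in\mathbb R^{\mathcal Q}$ depend only on $z_1,\dots,z_{j-1}$. Suppose that, almost surely, $\sum_j\|d_j\|_X^2\le b^2$ for every $\mathbf n$-block $X$. For $s\ge\max(2,\log K)$, with probability at least $1-e^{-s}$,*
$$
\max_{\mathbf n\text{-blocks }X}\Big\|\sum_jz_jd_j\Big\|_X\le C\sqrt M s^{3/2}b.
$$

For a Gaussian law $P=N(\mu,c)$ on $\mathbb R^{\mathcal Q}$, let $P_X=N(\mu(X),c[X])$ be the law of the evaluations on $X$. Call $P$ and $P'$ *$(\gamma,\delta)$-close at $\mathbf n$* if, for every policy obeying $\mathbf n$ and every event $E$ concerning its transcript,
$$
P(E)\ge e^{-\gamma}P'(E)-\delta\quad\text{and}\quad P'(E)\ge e^{-\gamma}P(E)-\delta.
$$

**Lemma 3.2 (Fixed Designs Control Adaptive Designs).** *Let $P,P'$ be Gaussian laws with variances at most one. Let $\gamma\in(0,1]$, $s\ge\max(2,\log K)$ and $0<\kappa\le\gamma/(CMs^3)$. If $\mathrm{KL}(P'_X\|P_X)\le\kappa^2$ for every $2\mathbf n$-block $X$, then $P$ and $P'$ are $(\gamma,2e^{-s})$-close at $\mathbf n$.*

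### 3.4 Model Inference

Let $\mathcal K_1$ be the closed convex hull of $\{c_\theta\}$. For a working covariance $\bar c\in\mathcal K_1$, set
$$
\Delta_X(v)=\bar c[X]^{-1/2}v(X,X)\bar c[X]^{-1/2},\qquad
\mathrm{KL}_X(\theta)=\mathrm{KL}\big(N(0,c_\theta[X])\,\|\,N(0,\bar c[X])\big).
$$
Fix $\beta\ge1$ and $\kappa\in(0,1/2]$. A $2\mathbf n$-block $X'$ *violates* $X$ if some $\theta\in\Theta$ satisfies
$$
\mathrm{KL}_X(\theta)\le\beta\quad\text{and}\quad \mathrm{KL}_{XX'}(\theta)-\mathrm{KL}_X(\theta)>\kappa^2,\tag{2}
$$
where $XX'$ is the concatenation. Such a parameter is hard to distinguish from $\bar c$ on $X$, yet predicts $X'$ differently. A list with no violating block is *saturated*.

An *extension* appends the first violating block in a fixed order. In a fused chain, each site $(x,m)$ of that block is first replaced by the *stack* $(x,0),\dots,(x,m)$. Adding observations cannot decrease KL divergence, so (2) still holds. An extension adds at most $2(M+1)n_m$ sites at level $m$.

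**Lemma 3.3 (Saturation Bound).** *Fix $\bar c$ and an initial list, made of stacks in the fused case. Any sequence of extensions whose final list has length at most $T\ge3$ has at most $N_T$ steps, where*
$$
N_T=\begin{cases}\big\lceil(2dB)^{CM}(\beta\log T/\kappa)^C\big\rceil&\text{for a fused chain},\\ \big\lceil(D\beta\log(TK)/\kappa)^{Cp}\big\rceil&\text{for a polynomial family}.\end{cases}
$$

The following procedure alternates saturation with a test of the working covariance. Its parameters $J,b,\beta,\kappa$ are specified in Appendix D.

**Algorithm 1 (Calibration).** Start with the empty list $X$. For $j=1,\dots,J$:

1. Let $\bar c$ be the centroid of $\mathcal K_j$. Extend $X$ until it is saturated, and evaluate the new sites. Let $y$ contain all observations so far.
2. Put $z=\bar c[X]^{-1/2}y$. Let $\hat\Delta$ be the Frobenius projection of $zz^T-I$ onto $\Delta_X(\mathcal V)$.
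3. If $\|\hat\Delta\|_F\le4b$, stop and return the posterior $\hat P$ of $N(0,\bar c)$ given $y$.
4. Otherwise, choose $A$ with $\langle A,\hat\Delta\rangle\ge2b$ from a fixed $1/2$-net, of size at most $5^D$, of the unit sphere of $\Delta_X(\mathcal V)$. Set
$$\mathcal K_{j+1}=\{c\in\mathcal K_j:\langle A,\Delta_X(c-\bar c)\rangle\ge0\}.$$

If no round stops, return the last posterior.

**Theorem 3.4 (Learning the Posterior from One Sample Path).** *Let $\gamma,\delta\in(0,1)$ and $\ell_\delta=2+\log(KRn/\delta)$. Algorithm 1 obeys the caps $\Gamma(\ell_\delta/\gamma)\,\mathbf n$. For every $\theta\in\Theta$, with probability at least $1-\delta$, its output $\hat P$ and the true posterior $P_\theta(\cdot\mid y)$ are $(\gamma,\delta)$-close at $\mathbf n$.*

In particular, ordinary Gaussian confidence bands become valid for whichever acquisition rule is used next. This is the kind of guarantee sought in Theorem 3.2 of [3].

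**Corollary 3.5 (Confidence Bound).** *Calibrate for the caps $2\mathbf n$, with $\gamma=1/2$ and failure probability $\delta/(8Kn)$. Then run any policy obeying $\mathbf n$. Let $\hat\mu_t,\hat\sigma_t$ be the posterior mean and standard deviation of $f_M$ after $t$ steps, computed from $\hat P$. With probability at least $1-\delta$, for all $t$ and $x$,*
$$
|f_M(x)-\hat\mu_t(x)|\le\sqrt{2\log(16Kn/\delta)}\,\Big(\hat\sigma_t(x)+\frac{2\sigma_M}{\sqrt{n_M}}\Big).
$$

### 3.5 Acquisition and Recommendation

After calibration, the policy runs logarithmically many episodes. Each episode uses a subpolicy obeying $\mathbf n$, proposes a design, and scores it by averaging fresh top-level evaluations. The subpolicy maximizes, under $\hat P$ and given the history, the expected improvement in the best score, with scores clipped to a bounded interval. The design with the highest score is recommended. Appendix E gives the parameters.

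### 3.6 Regret Analysis

**Theorem 3.6 (Simple Regret Bound).** *Let $\ell=2+\log(KRn)$. The policy above does not know $\theta$, obeys the caps $\Gamma(\ell)\,\mathbf n$, and satisfies*
$$
S_\theta\le S_\theta^*(\mathbf n)+\frac{\sigma_M}{\sqrt{n_M}}\qquad\text{for every }\theta\in\Theta.
$$

**Corollary 3.7 (Unknown Kernel Hyperparameters).** *Let $\Theta=[-1,1]^p$. In place of polynomial dependence, suppose that the normalized entries of $c_\theta$ extend holomorphically, with a common bound, to a complex neighborhood of $\Theta$. Then one policy obeying $C'\ell^{Cp^2}\mathbf n$ satisfies $S_\theta\le S^*_\theta(\mathbf n)+2\sigma_M/\sqrt{n_M}$ for every $\theta$. The constant $C'$ depends only on $p,M,R$, the neighborhood and the bound.*

These results have three notable features.

1. **Optimal benchmark.** The comparison is with the best adaptive policy, with leading constant one. It includes any benefit that policy obtains from localization or from non-nested designs.
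2. **Preserved allocation.** Each fidelity's cap grows by the same factor. Savings in high-fidelity evaluations therefore survive.
3. **Arbitrary kernels.** Theorem 3.6 needs no smoothness, stationarity, identifiability or stability of the link information. The domain enters only through $\log K$, which permits fine grids in a continuous domain.

Corollary 3.7 covers links together with squared exponential or Matérn hyperparameters in compact positive ranges. Indeed, the Matérn kernel with smoothness $\nu$ and lengthscale $l$, at distance $h$, is a normalized integral of $u^{\nu-1}e^{-u-\nu h^2/(2ul^2)}$ over $u>0$. It is holomorphic near such ranges and bounded uniformly in $h$.

## 4 Hard Instances

Two fused models with $\varphi_m(x)=x$, unit noise and $R=1$ show that both losses in Theorem 3.6 are needed.

**Proposition 4.1.**

*(a) For every $T\ge1$ there is a two-fidelity model with $d=2$ and $B=1$ in which $S^*_\theta\to0$ as $n_0\to\infty$. Every policy with at most $T$ high-fidelity evaluations has $\max_\theta S_\theta\ge1/(30\sqrt T)$.*

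*(b) For integers $B\ge2$ and $M\ge1$ there is a chain with $d=BM$ and $|\mathcal X|=B^M$ in which $S^*_\theta\le1/n_M$. Every policy with at most $B^M/9$ evaluations in total has $\max_\theta S_\theta\ge1/10$.*

Part (a) shows that the additive term has the right order up to logarithms. In (b), take $n_m=400$ for all $m$. The guarantee of Theorem 3.6 then forces an overhead of at least $(d/M)^M/(3600(M+1))$. Uncertainty about the links can thus compound exponentially along a chain, whatever the algorithm.

## 5 Conclusion

In a fused model of fixed depth, not knowing the links costs a parametric regret term and a budget factor polynomial in the link dimension and in logarithms. This holds for all kernels and against the Bayes-optimal policy.

The results concern numbers of evaluations. We do not claim computational efficiency, and the exponents in (1) are not optimized. It remains open whether the overhead is polynomial in the depth when all normalized links are bounded by one.

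## Appendix A. Proof of Lemma 3.1

**Fractional designs.** Write $c(q,q')=\langle a_q,a_{q'}\rangle$ with $|a_q|\le1$. For weights $\nu\ge0$ on $\mathcal Q$, define
$$
\begin{aligned}
\|u\|_\nu^2&=\min_h\Big\{|h|^2+\sum_q\nu_q(u_q-\langle a_q,h\rangle)^2\Big\}\\
&=\max_\alpha\Big\{2\sum_q\nu_q\alpha_qu_q-\sum_q\nu_q\alpha_q^2-\Big|\sum_q\nu_q\alpha_qa_q\Big|^2\Big\}.
\end{aligned}
$$
These are the primal and dual forms of ridge regression. When $\nu$ counts the sites of $X$, they equal $\|u\|_X^2$.

Let $\nu$ have mass $n_m$ on each level $m$. Form a random block $X$ by drawing $n_m$ independent sites from $\nu/n_m$ on each level. Its counts $\hat\nu$ satisfy $\mathbb E\hat\nu=\nu$ and
$$
\mathbb E\Big|\sum_q\hat\nu_q\alpha_qa_q\Big|^2\le\Big|\sum_q\nu_q\alpha_qa_q\Big|^2+\sum_q\nu_q\alpha_q^2.
$$
Inserting half the maximizer for $\nu$ into the dual form for $\hat\nu$ gives $\mathbb E\|u\|_X^2\ge\frac12\|u\|_\nu^2$. Hence $\sum_j\|d_j\|_\nu^2\le2b^2$ for every such $\nu$.

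The primal objective is affine in $\nu$, and convex and coercive in $h$. By the minimax theorem, each realization of $(d_j)$ has a decomposition $d_j(q)=\langle a_q,h_j\rangle+w_j(q)/\sqrt{n_m}$, for $q$ at level $m$, such that
$$
\sum_j|h_j|^2\le2b^2,\qquad\max_q\sum_jw_j(q)^2\le2b^2.\tag{3}
$$

**A norm that dominates all designs.** Give pairs $(h,w)$ the norm $(|h|^s+\sum_q|w(q)|^s)^{1/s}$. Map such a pair to the vector $\langle a_q,h\rangle+w(q)/\sqrt{n_m}$. Let $\|u\|_*$ be the least norm of a preimage of $u$. The primal form gives
$$\|u\|_X^2\le(M+2)\|u\|_*^2\quad\text{for every }\mathbf n\text{-block }X.\tag{4}$$

Let $z'$ be an independent copy of $z$. Put $U=\sum_jz_jd_j$ and $U'=\sum_jz'_jd_j$. A centered Gaussian vector $G$ satisfies $\mathbb E|G|^s\le(s\,\mathbb E|G|^2)^{s/2}$. Conditioning on $z$ and using (3), we obtain
$$\mathbb E\|U'\|_*^s\le(K+1)(2sb^2)^{s/2}.$$

**Decoupling.** Burkholder's inequality [15] states that, for $s\ge2$, changing the signs of the differences of a Hilbert-valued martingale multiplies its $L^s$ norm by at most $s-1$. Applying it to $h$ and to each $w(q)$, and summing $s$-th powers, gives the same inequality for pairs. It passes to $\|\cdot\|_*$: lift the terminal value to its least-norm preimage, take conditional expectations, change signs, and map back.

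Reveal the independent variables $(z_j+z_j')/2$ and $(z_j-z_j')/2$ in turn, for $j=1,\dots,N$. Then $U'$ is the terminal value of a martingale with differences $\frac12(z_j+z'_j)d_j$ and $-\frac12(z_j-z'_j)d_j$. Changing every second sign gives $U$. Thus $(\mathbb E\|U\|_*^s)^{1/s}\le Cs^{3/2}b$. Markov's inequality and (4) finish the proof. ∎

## Appendix B. Proof of Lemma 3.2

We first record three facts that are also used later. For symmetric $A\succ-I$, let $\psi(A)=\operatorname{tr}A-\log\det(I+A)\ge0$. Scalar inequalities for the eigenvalues give
$$
\|A\|_F^2\le4\psi(A)+16\psi(A)^2,\qquad
\psi(A)\le4\log(1/\omega)\|A\|_F^2\ \text{ if }I+A\succeq\omega I,\ 0<\omega\le\tfrac12.\tag{5}
$$
Let $P=N(\mu,c)$, $P'=N(\mu',c')$ and $v=c'-c$, and define $\Delta_X$ using $c$. Then
$$
\mathrm{KL}(P'_X\|P_X)=\tfrac12\|\mu'-\mu\|_X^2+\tfrac12\psi(\Delta_X(v)).\tag{6}
$$
Finally, if $X$ and $X'$ are sublists of $Y$, then for any symmetric $v$,
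$$
\|c[X']^{-1/2}v(X',X)c[X]^{-1/2}\|_F\le\|\Delta_Y(v)\|_F\le|Y|\max_{q,q'}|v(q,q')|.\tag{7}
$$
The first inequality holds because $c[X]^{-1/2}\Pi c[Y]^{1/2}$ has orthonormal rows when $\Pi$ selects the coordinates of $X$. The second follows from $c[Y]\succeq I$.

**The adaptive term.** By (5) and (6), every $2\mathbf n$-block has $\|\Delta_X(v)\|_F\le3\kappa$ and $\|\mu'-\mu\|_X\le2\kappa$. The reverse divergences are then at most $C\kappa^2$, so it suffices to prove one of the two closeness inequalities.

Condition on the policy's random seed and pad it to exactly $n$ evaluations. Let $X$ be the realized list, $y$ the observations, and $A$ the lower Cholesky factor of $c[X]$. Put
$$
z=A^{-1}(y-\mu(X)),\quad a=A^{-1}(\mu'-\mu)(X),\quad\Delta=A^{-1}v(X,X)A^{-T},\quad w=\Delta z+a.
$$
Under $P$, the $z_j$ are the standardized one-step prediction errors, so they are independent standard normals.

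Let $d_j$ be column $j$ of $v(\cdot,X)A^{-T}$. It depends only on the first $j$ sites, and hence only on $z_1,\dots,z_{j-1}$. By (7), $\sum_j\|d_j\|_{X'}^2\le9\kappa^2$ for every $\mathbf n$-block $X'$. Also $|\Delta z|=\|\sum_jz_jd_j\|_X$. Lemma 3.1 therefore gives
$$|w|^2\le CMs^3\kappa^2\quad\text{with $P$-probability at least }1-e^{-s}.\tag{8}$$

**The likelihood ratio.** For $|\tau|\le1/(6\kappa)$, let $p_\tau(y)$ be the Gaussian density with mean $(\mu+\tau(\mu'-\mu))(X)$ and covariance $c[X]+\tau v(X,X)$, where $X=X(y)$. This covariance is positive definite because $\|\tau\Delta\|_F\le1/2$. Factoring $p_\tau$ into one-step conditionals shows that it is a probability density on transcripts. The densities $p_0$ and $p_1$ are those of $P$ and $P'$.

Put $\mathcal L=a^Tz+\frac12(z^T\Delta z-\operatorname{tr}\Delta)$. From $z-\tau a=(I+\tau\Delta)z-\tau w$, we get
$$
\log\frac{p_\tau}{p_0}=\tau\mathcal L-\frac{\tau^2}2w^T(I+\tau\Delta)^{-1}w+\frac12\psi(\tau\Delta)\ge\tau\mathcal L-\tau^2|w|^2.\tag{9}
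$$
Take $\tau=-1/(6\kappa)$. By Markov's inequality, the left side is at most $s$ with probability at least $1-e^{-s}$. On that event, $\mathcal L\ge-6\kappa s-|w|^2/(6\kappa)$.

Now take $\tau=1$ and use (8). With $P$-probability at least $1-2e^{-s}$, we have $\log(p_1/p_0)\ge-CMs^3\kappa\ge-\gamma$. Hence $P'(E)\ge e^{-\gamma}P(E)-2e^{-s}$. ∎

## Appendix C. Proof of Lemma 3.3

**Lemma C.1.** *Let an $N\times N$ matrix $A$ have rank at most $k$ and entries bounded in absolute value by $L$. Suppose that $A_{ii}\ge a$ and $\sum_{j<i}|A_{ij}|\le b$ for all $i$, where $0<a\le b$. Then $N\le3k(b/a)^2\log(1+N^2L^2/b^2)$.*

*Proof.* The singular value decomposition gives $A_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^k$, with $|u_i|\le1$ and $|v_j|^2\le NL^2$. Put $V_i=b^2I+\sum_{j<i}v_jv_j^T$. Then $u_i^TV_iu_i\le2b^2$, so $v_i^TV_i^{-1}v_i\ge a^2/(2b^2)$ by Cauchy–Schwarz. Consequently
$$(1+a^2/(2b^2))^N\le\det V_{N+1}/\det V_1\le(1+N^2L^2/b^2)^k.\qquad∎$$

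Let $X_0,\dots,X_N$ be the successive lists, so $N\le T$. Let $\theta^i$ witness (2) at step $i$. Write $\mathrm{KL}_j=\mathrm{KL}_{X_j}$.

**Fused chains.** For data on a list $X$ of stacks, let $Z_\theta$ be the linear map that replaces $y(x,m)$ by $y(x,m)-\rho_m(x)y(x,m-1)$ within each stack, for $m\ge1$. It is affine in $\theta$. Both $\|Z_\theta\|$ and $\|Z_\theta^{-1}\|$ are at most $H=(1+B)^M$. Moreover,
$$Z_\theta c_\theta[X]Z_\theta^T=\Sigma+Z_\theta Z_\theta^T,$$
where the covariance $\Sigma$ of the residuals does not depend on $\theta$. Hence $\Omega_\theta=Z_\theta^T(\Sigma+I)^{-1}Z_\theta$ is quadratic in $\theta$ and satisfies
$$H^{-2}\Omega_\theta\preceq c_\theta[X]^{-1}\preceq H^2\Omega_\theta.\tag{10}$$

At step $j$, let $y$ be the data on $X_{j-1}$. Let $e$ be the vector of new data, centered and whitened by its conditional law under $\bar c$ given $y$. Define
$$
G=\operatorname{Cov}_\theta(e,y),\qquad W=\operatorname{Cov}_\theta(e)-I,\qquad V=G\,c_\theta[X_{j-1}]^{-1}G^T.
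$$
The chain rule for KL divergence gives
$$\iota_j(\theta):=\mathrm{KL}_j(\theta)-\mathrm{KL}_{j-1}(\theta)=\tfrac12\operatorname{tr}V+\tfrac12\psi(W-V).$$
We compare this increment with
$$F_j(\theta)=\operatorname{tr}(G\Omega_\theta G^T)+\|W\|_F^2,$$
a nonnegative polynomial of degree at most $4M+2$. From (5), (10) and $\|V\|_F\le\operatorname{tr}V$:

- If $F_j\le\kappa^2/(16H^2)$, then $\operatorname{tr}V\le\kappa^2/16$ and $\|W-V\|_F\le\kappa/2$. Hence $\iota_j\le\kappa^2$.
- If $\iota_j\le\beta$, then $\operatorname{tr}V\le2\iota_j$ and $\|W-V\|_F^2\le72\beta\iota_j$. Hence $F_j\le CH^2\beta\iota_j$.

Also $F_j\le CH^2T^3$ on $\Theta$, because $V\preceq\operatorname{Cov}_\theta(e)\preceq(1+T)I$.

By (2), the matrix $A_{ij}=F_j(\theta^i)$ has $A_{ii}\ge\kappa^2/(16H^2)$ and $\sum_{j<i}A_{ij}\le CH^2\beta^2$. Its rank is at most $\binom{dM+4M+2}{4M+2}\le(2d)^{CM}$. Lemma C.1 gives the claim.

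**Polynomial families.** Consider the quadratic forms
$$Q_j(v)=\|\Delta_{X_j}(v)\|_F^2+K^{-2}\|v\|_F^2\quad\text{on }\mathcal V.$$
By (7) they increase with $j$, and their determinants relative to $K^{-2}\|v\|_F^2$ lie in $[1,(1+T^2K^2)^D]$. Group the indices by $\lfloor\log_2\det Q_j\rfloor$. There are at most $CD\log(TK)$ groups. Each is an interval on which the forms agree within a factor two.

It suffices to count the steps $i$ for which $i-1$ and $i$ lie in one fixed group. Put $\Delta_j(\theta)=\Delta_{X_j}(c_\theta-\bar c)$. For such a step, (2) and (5) give $Q_{i-1}(c_{\theta^i}-\bar c)\le76\beta^2$. Thus $\|\Delta_j(\theta^i)\|_F^2\le152\beta^2$ for every $j$ in the group.

The functions
$$\phi_j(\theta)=e^{-2\mathrm{KL}_j(\theta)}=\det(I+\Delta_j(\theta))\,e^{-\operatorname{tr}\Delta_j(\theta)}$$
take values in $(0,1]$ and decrease with $j$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, the entire function $\zeta\mapsto\det(I+\zeta\Delta)e^{-\zeta\operatorname{tr}\Delta}$ has modulus at most $e^{|\zeta|^2\|\Delta\|_F^2/2}$.

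Truncate its Taylor series at order $k=\lceil C(\beta^2+\log(T/\kappa))\rceil$ and set $\zeta=1$. This gives a polynomial $\tilde\phi_j$ in $\theta$ of degree at most $rk$. Cauchy's estimate on $|\zeta|=2$ shows that, within the group,
$$|\tilde\phi_j(\theta^i)-\phi_j(\theta^i)|\le\kappa^2e^{-2\beta}/(4T).$$

For steps $i,j$ of the group, put
$$A_{ij}=\frac{\tilde\phi_{j-1}(\theta^i)-\tilde\phi_j(\theta^i)}{\phi_{i-1}(\theta^i)}.$$
This matrix has rank at most $(rk+1)^p$. By (2), its denominators are at least $e^{-2\beta}$. Hence $|A_{ij}|\le2e^{2\beta}$ and $A_{ii}\ge1-e^{-2\kappa^2}-\kappa^2/2\ge\kappa^2/2$. Monotonicity and telescoping give $\sum_{j>i}|A_{ij}|\le2$.

Lemma C.1, with the order of the indices reversed, bounds the number of steps in the group by $C(rk+1)^p\kappa^{-4}(\beta+\log T)$. Summing over groups and using $r\le D$ proves the claim. ∎

## Appendix D. Proofs of Theorem 3.4 and Corollary 3.5

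If $\mathcal K_1$ is a single point, return the known prior. Otherwise, volumes are taken in its affine hull.

**Parameters.** Given a bound $T$ on the length of the list, set
$$
J=\lceil3D\log 2T\rceil,\qquad s=2+\log\frac{K(D+1)5^{DJ}}{\delta},
$$
$$
b=CD^{3/2}s,\qquad\beta=50b^2\log(1+T),\qquad\kappa=\frac{\gamma}{CM^2s^5}.
$$
We need $T\ge2(M+1)n(JN_T+1)$. For a polynomial family, $JN_T\le(DM(\ell_\delta+\log T)/\gamma)^{Cp}$. Since $p\le D$, it suffices to take $\log T=(DM\ell_\delta/\gamma)^{C_1}$ for a large absolute $C_1$. For a fused chain, $D\le(2d)^{CM}$, and $\log T=((2dB)^M\ell_\delta/\gamma)^{C_1}$ suffices.

No round makes more than $N_T$ extensions. Indeed, the first excess extension would leave a list of length at most $T$, contradicting Lemma 3.3. Level $m$ is therefore evaluated at most $2(M+1)JN_Tn_m\le\Gamma(\ell_\delta/\gamma)n_m$ times.

**The good event.** In each round, $(\mathcal K_j,\bar c,X)$ is determined by the net elements chosen earlier. Call each possibility a node. There are at most $5^{DJ}$ nodes. Draw the sequence of noises in advance, so that every node has data $y\sim N(0,c_\theta[X])$, whether or not it is visited.

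Consider a node with $c_\theta\in\mathcal K_j$. The classical Minkowski–Radon inequality for the centroid of a convex body of dimension at most $D$ gives $\bar c-(c_\theta-\bar c)/D\in\mathcal K_j$. Elements of $\mathcal K_j$ are positive semidefinite, so $c_\theta\preceq(D+1)\bar c$. With $\Delta=\Delta_X(c_\theta-\bar c)$, it follows that $\operatorname{Cov}z=I+\Delta\preceq(D+1)I$.

In an orthonormal basis of $\Delta_X(\mathcal V)$, each coordinate of $\hat\Delta-\Delta$ is then a centered Gaussian quadratic form of variance at most $2(D+1)^2$. Its $L^s$ norm is at most $CDs$ by hypercontractivity. Thus, except with probability $De^{-s}$,
$$\|\hat\Delta-\Delta\|_F\le b.\tag{11}$$

Next consider a node with $\mathrm{KL}_X(\theta)\le\beta$. Let $P$ and $\hat P$ be its posteriors under $c_\theta$ and $\bar c$. Saturation and the chain rule give $\mathbb E\,\mathrm{KL}(P_{X'}\|\hat P_{X'})\le\kappa^2$ for every $2\mathbf n$-block $X'$.

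The covariance term in (6) is deterministic. The difference of the posterior means is centered Gaussian, so it has the form $\sum_i\xi_id_i$ with independent standard normals $\xi_i$ and deterministic $d_i$. In the norms defined by the covariance of $\hat P$, we have $\sum_i\|d_i\|_{X'}^2\le2\kappa^2$. By Lemma 3.1, except with probability $e^{-s}$,
$$\max_{X'}\mathrm{KL}(P_{X'}\|\hat P_{X'})\le CMs^3\kappa^2.\tag{12}$$
By a union bound, with probability at least $1-\delta$, (11) and (12) hold at all nodes to which they apply. Work on this event.

**Termination.** We claim that every cut retains $\mathcal K_*=c_\theta+(\mathcal K_1-c_\theta)/(2T)$. Suppose $\mathcal K_*\subset\mathcal K_j$ and a cut is made. By (11), $\langle A,\Delta\rangle\ge b\ge1$. By (7), every $c\in\mathcal K_*$ has $\|\Delta_X(c-c_\theta)\|_F\le1$. Hence $\mathcal K_*\subset\mathcal K_{j+1}$.

Grünbaum's theorem [19] states that a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e$ of a convex body's volume. After $J$ cuts we would have $(2T)^{-D}\le(1-1/e)^J$, which is false. So the algorithm stops in Step 3.

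**Accuracy.** At the stopping node, $\|\Delta\|_F\le5b$ and $I+\Delta\succeq(1+T)^{-1}I$. By (5), $\mathrm{KL}_X(\theta)\le\beta$, so (12) applies. Reaching and stopping at a node is determined by that node's data. Thus $P$ is the true posterior there. Lemma 3.2 and the choice of $\kappa$ prove Theorem 3.4. ∎

**Proof of Corollary 3.5.** Put $\delta'=\delta/(8Kn)$ and $a=\sqrt{2\log(2/\delta')}$. Fix $t$ and $x$. Consider the policy that stops after step $t$ and averages $n_M$ fresh evaluations of $(x,M)$. It obeys $2\mathbf n$.

Under $\hat P$, this average is within $a(\hat\sigma_t(x)+\sigma_M/\sqrt{n_M})$ of $\hat\mu_t(x)$, except with probability $\delta'$. After successful calibration, the true probability of this exception is at most $2e^{1/2}\delta'\le4\delta'$. The average is also within $a\sigma_M/\sqrt{n_M}$ of $f_M(x)$, except with probability $\delta'$. Sum over the at most $Kn$ pairs $(t,x)$ and add the calibration failure probability. ∎

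## Appendix E. Proofs of Theorem 3.6 and Corollary 3.7

Set
$$h=C\ell,\qquad\delta=\frac1{60hn},\qquad L=\lceil3\log(1/\delta)\rceil,\qquad k=\lceil8n_M\log L\rceil.$$
Use $L$ episodes. Episode $j$ proposes $x_j$ and averages $k$ evaluations to obtain the score $Y_j=f_M(x_j)+\eta_j$, where $\eta_j\sim N(0,1/k)$. Let $W_0=-h$, and let $W_j$ be $\max_{i\le j}Y_i$ clipped to $[-h,h]$. Episode $j$ maximizes the conditional expectation of $W_j-W_{j-1}$ under $\hat P$. A maximizing subpolicy exists by backward induction.

Together, the episodes obey $\lceil C\ell^2\rceil\mathbf n$. Calibrate for these caps with $\gamma=1/2$ and the above $\delta$. The whole policy then obeys $\Gamma(\ell)\mathbf n$.

**Contraction toward the oracle.** Condition on successful calibration data $y$. Integrating the closeness inequalities over level sets shows that every function $F$ of the transcript with values in $[0,2h]$ satisfies
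$$\mathbb E[F\mid y]\ge e^{-1/2}\hat{\mathbb E}F-2h\delta,\qquad\hat{\mathbb E}F\ge e^{-1/2}\mathbb E[F\mid y]-2h\delta.\tag{13}$$

One candidate for episode $j$ is the oracle for the true $\theta$, run afresh and ignoring earlier data. Let $v(y)$ be the true conditional expectation of its clipped score, which does not depend on $j$. Its true expected improvement is at least $a_{j-1}:=v(y)-\mathbb E[W_{j-1}\mid y]$.

The chosen subpolicy is at least as good as this candidate under $\hat P$. Applying (13) to both gives
$$\mathbb E[W_j-W_{j-1}\mid y]\ge e^{-1}a_{j-1}-4h\delta.$$
Thus $a_j\le(1-1/e)a_{j-1}+4h\delta$, and so $a_L\le(2+4e)h\delta$. Failed calibration contributes at most $2h\delta$ more. Therefore
$$\mathbb Ev(y)-\mathbb EW_L\le15h\delta=\frac1{4n}.$$

**Regret of the recommendation.** Gaussian tail bounds give
$$\mathbb E\big(\max_x|f_M(x)|+\max_j|\eta_j|-h\big)_+\le\frac1{8n}.$$
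Clipping therefore changes the expected oracle score, and the expected best score, by at most $1/(8n)$ each. The oracle's unclipped score has mean $\mathbb E\max_x f_M(x)-S^*_\theta(\mathbf n)$. Finally,
$$f_M(x_{\rm out})\ge\max_jY_j-\max_j\eta_j,\qquad\mathbb E\max_j\eta_j\le\sqrt{\frac{2\log L}{k}}\le\frac1{2\sqrt{n_M}}.$$
Hence $S_\theta\le S^*_\theta(\mathbf n)+1/(2n)+1/(2\sqrt{n_M})\le S^*_\theta(\mathbf n)+1/\sqrt{n_M}$. Undoing the normalization proves Theorem 3.6. ∎

**Proof of Corollary 3.7.** Truncated Chebyshev expansions give a symmetric polynomial matrix $\tilde c_\theta$ of degree $O(\log(1/\eta))$ with entrywise error at most $\eta$. Put $c'_\theta=\tilde c_\theta+K\eta I$. Then $c'_\theta\succeq c_\theta$, so the field with covariance $c'_\theta$ is the original field plus an independent Gaussian vector $\xi$ with $\mathbb E|\xi|^2\le2K^2\eta$.

For a policy with $N$ evaluations, adding $\xi$ to the observations changes the joint law of the fields and the transcript by at most $NK^2\eta$ in KL divergence. Simple regret has second moment at most $C\log K$. By Cauchy–Schwarz and the bound of squared Hellinger distance by KL divergence, the policy's expected regrets in the two models differ by at most $CK\sqrt{N\eta\log K}$.

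Take $\eta=(Kn)^{-C_2}$ and apply Theorem 3.6 to $c'_\theta$, with variance bound two. Here $D=O((C_2\ell)^p)$, so the overhead is $O((C_2\ell)^{Cp^2})$. For a large enough $C_2$, the perturbation error is at most $1/(2n)$, both for the resulting policy and for the original oracle. This proves the corollary. ∎

## Appendix F. Proof of Proposition 4.1

Let $\xi\sim N(0,1)$, and set $g_m=0$ for all $m\ge1$.

**(a)** Let $\mathcal X=\{(1,0),(1,1)\}$, with $f_0=\xi$ at the first point and $f_0=-\xi$ at the second. Take $\theta=(\pm a,0)$, where $a=1/(4\sqrt T)$. The oracle needs only the sign of $\xi$, so its regret tends to zero as $n_0\to\infty$.

Given $\xi$, the transcript laws for the two parameters have KL divergence at most $2Ta^2\xi^2$. On $\{1\le|\xi|\le2\}$, which has probability greater than $0.27$, this is at most $1/2$. By Pinsker's inequality, the recommendation is then wrong with probability at least $1/4$, averaged over the two parameters. A wrong recommendation loses at least $2a$. The average regret is at least $0.27a/2\ge1/(30\sqrt T)$.

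**(b)** Let $\mathcal X\subset\{0,1\}^{BM}$ consist of all concatenations of $M$ standard basis vectors of $\mathbb R^B$. Put $f_0\equiv B^{-M}\xi$. For each $x^\circ\in\mathcal X$, let $\theta_m$ be $B$ times the $m$-th group of coordinates of $x^\circ$, padded with zeros. Then
$$f_m(x)=B^{m-M}\xi\,\mathbf 1\{x\text{ and }x^\circ\text{ agree in their first }m\text{ groups}\}.$$
A policy that knows $\theta$ can evaluate $(x^\circ,M)$ repeatedly and recommend $x^\circ$ exactly when the average is positive. Its regret is $(2\pi)^{-1/2}\big(1-\sqrt{n_M/(n_M+1)}\big)\le1/n_M$.

Now draw $x^\circ$ uniformly and consider any policy with at most $T$ evaluations. At every site, the average of $f_m(x)^2$ over $x^\circ$ is at most $B^{-M}\xi^2$. Let $P_0$ be the transcript law under pure noise. The average of $\mathrm{KL}(P_0\|P_{x^\circ,\xi})$ over $x^\circ$ is thus at most $TB^{-M}\xi^2/2$. Pinsker's inequality gives
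$$\Pr(x_{\rm out}=x^\circ\mid\xi)\le B^{-M}+\tfrac12|\xi|\sqrt{TB^{-M}}.$$
The average regret is therefore at least $(1-B^{-M})/\sqrt{2\pi}-\frac14\sqrt{TB^{-M}}$. This exceeds $1/10$ when $T\le B^M/9$. ∎
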